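# A limit law for the Friedman–Rafsky test of independence between two arbitrary random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Friedman–Rafsky test of independence between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ counts the edges common to the $k$-fold minimal spanning trees of the two samples. We find the large sample behavior of this count under every joint distribution, with $p,q$ fixed and ties broken at random. The limit depends on the distribution only through Pearson's mean square contingency $\chi^2\in[0,\infty]$. For fixed $k$, the count is asymptotically Poisson with mean $2k^2(1+\chi^2)$ if $\chi^2<\infty$, and it diverges otherwise. The test is then consistent exactly against the alternatives with $\chi^2=\infty$. If $k\to\infty$ and $k/n\to0$, where $n$ is the sample size, the count divided by $2k^2$ converges to $1+\chi^2$, and the test is consistent against all alternatives. Both growth conditions are necessary, provided $k$ is at most a small multiple of $n$. Our main tool is a uniform approximation to the conditional law of the pairing given the two unpaired samples, valid whenever $\chi^2<\infty$. It also shows that no choice of graphs of bounded degree makes the test consistent against any such alternative.

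**Keywords:** Broken sample; inter-point distance; mean square contingency; minimal spanning tree; permutation test; universal consistency.

## 1 Introduction

A natural way to look for dependence between two random vectors is to ask whether observations that are close in one of them are also close in the other. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $\mathcal H_0$ be the hypothesis that $X$ and $Y$ are independent. Friedman and Rafsky (1983) proposed to build a proximity graph on each sample and to reject $\mathcal H_0$ when the graphs share many edges. Later methods include distance covariance (Székely et al., 2007) and the test of Heller et al. (2013), which adds up squared measures of association from $2\times2$ tables of distances. Chen and Dubey (2024) and Zhou and Müller (2025) studied related statistics in metric spaces and proved consistency under conditions on the distribution. Deb et al. (2020) and Azadkia and Chatterjee (2021) obtained consistent measures by using a graph on one sample, and a kernel or univariate ranks on the other.

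Sarkar, Ghosh and Goswami argued that dependence usually produces an association of one sign between the two sets of distances. They therefore averaged the measures of Heller et al. (2013) without squaring them, and proved consistency when the limit of this average is not zero. The association is positive in some of their examples and negative in others. They also found the Friedman–Rafsky test, which likewise uses a signed statistic, too weak to include in their comparisons. Their work raises two questions. Does every dependence produce an association of a definite sign between inter-point distances? And what does the Friedman–Rafsky test detect? For the two-sample test based on the minimal spanning tree, the second question was answered by Henze and Penrose (1999) for distributions with densities. We know of no corresponding result for the test of independence.

In this article, we answer both questions without any assumption on the joint distribution. Among short distances, dependence always produces a positive association, and its strength is exactly Pearson's mean square contingency. With a fixed number of trees, the Friedman–Rafsky test is inconsistent against every alternative for which this quantity is finite, including all nonsingular normal alternatives. It becomes consistent against all alternatives when the number $k$ of trees satisfies $k\to\infty$ and $k/n\to0$. These are the conditions in Stone's (1977) theorem on nearest neighbor regression.

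Our proofs condition on the two samples with their pairing removed. This is the broken sample of DeGroot et al. (1971). Bai and Hsing (2005) analyzed its likelihood ratio through an orthogonal expansion, which we use (see also Harchaoui et al., 2024). Mukherjee (2016) obtained product approximations and Poisson limits for several models of random permutations with continuous positive limiting densities. We prove a product approximation for the broken sample that is uniform over all indices and requires only a square integrable density. The uniformity allows us to treat arbitrary graphs, with no need to describe their local geometry.

## 2 The test

Equip $\mathbb R^p$ and $\mathbb R^q$ with any two norms. Fix an integer $\gamma$ such that each of the two unit spheres can be split into $\gamma-2$ Borel sets of diameter less than 1.

To break ties, attach an independent $\mathcal U(0,1)$ mark $U_i$ to $X_i$, and write $\bar X_i=(X_i,U_i)$. Pairs of marked points are compared through
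$$D(\bar x,\bar x')=(\|x-x'\|,\ |u-u'|)$$
in lexicographic order. This orders the pairs of observations strictly with probability one, and the marks play no role when the distances are distinct. The $Y_i$'s are treated in the same way, with fresh marks.

Let $\mathcal F_1$ be the minimal spanning tree of a sample, and let $\mathcal F_j$ be the minimal spanning forest formed from the pairs not used in $\mathcal F_1,\ldots,\mathcal F_{j-1}$. The union of $\mathcal F_1,\ldots,\mathcal F_k$ is called the $k$-MST. All these forests are spanning trees when $n\ge20\gamma k$ (see Lemma 1 in the Appendix). The Friedman–Rafsky statistic is
$$\Gamma_{n,k}=\#\big\{\{i,j\}:\ \{i,j\}\text{ is an edge of the $k$-MST of both samples}\big\}.$$

For a statistic $\Gamma$ of this type, let $\Gamma^*$ be its value after one graph is relabeled by a uniform random permutation. Let $\Pr^*$ denote probability over that permutation. The permutation test of level $\alpha\in(0,1)$ rejects $\mathcal H_0$ when
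$$\Pr{}^*(\Gamma^*>\Gamma)+W\Pr{}^*(\Gamma^*=\Gamma)\le\alpha, \tag{1}$$
where $W\sim\mathcal U(0,1)$ is independent of everything else. Our statements on consistency and inconsistency also hold for the non-randomized test with $W=1$.

We consider nearest neighbors as well. Let $a_{ij}=1$ if $\bar X_j$ is among the $k$ nearest neighbors of $\bar X_i$ $(j\ne i)$, and let $a_{ij}=0$ otherwise. Define $b_{ij}$ from the $\bar Y_i$'s in the same way, and put
$$N_{n,k}=\sum_{i,j}a_{ij}b_{ij},\qquad \widetilde N_{n,k}=\frac12\sum_{i,j}a_{ij}(b_{ij}+b_{ji}).$$
For each $i$, classify the other observations in a $2\times2$ table according to $(a_{ij},b_{ij})$. Averaging the signed coefficient of Sarkar, Ghosh and Goswami over these $n$ tables gives
$$T_{n,k}=\frac{(1-1/n)N_{n,k}-k^2}{k(n-1-k)}.$$
Thus $N_{n,k}$ is equivalent to a version of their statistic in which both radii are $k$-th neighbor distances.

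## 3 Large sample consistency of the test

Let $\theta$ be the distribution of $(X,Y)$, with marginals $\mu$ and $\nu$. If $\theta$ has a density $f$ with respect to $\mu\otimes\nu$, the mean square contingency is
$$\chi^2=\int(f-1)^2\,d(\mu\otimes\nu)=\int f^2\,d(\mu\otimes\nu)-1.$$
Otherwise, we set $\chi^2=\infty$. It vanishes if and only if $X$ and $Y$ are independent (see, e.g., Rényi, 1959). Throughout this section, $p$, $q$ and $\theta$ are fixed and $n\to\infty$.

**Theorem 1.** *Let $(X,Y)$ have any distribution on $\mathbb R^p\times\mathbb R^q$.*

*(a) Let $k$ be fixed. If $\chi^2<\infty$, then $\Gamma_{n,k}$ converges in distribution to a Poisson variable with mean $2k^2(1+\chi^2)$. If $\chi^2=\infty$, then $\Gamma_{n,k}\to\infty$ in probability.*

*(b) If $k\to\infty$ and $k/n\to0$, then $\Gamma_{n,k}/(2k^2)\to1+\chi^2\in[1,\infty]$ in probability.*

The limits do not involve the dimensions or the norms, and the marginals may be discrete, continuous, singular or any mixture of these. Under $\mathcal H_0$, the two graphs share about $2k^2$ edges on average. Every form of dependence multiplies this number by $1+\chi^2>1$.

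Let $\beta_\alpha(\lambda_0,\lambda)$ be the power at $\lambda$ of the randomized upper-tailed level $\alpha$ test that a single Poisson observation has mean $\lambda_0$. It is continuous and increasing in $\lambda$, and it is smaller than 1.

**Theorem 2.** *Consider the level $\alpha$ permutation test based on $\Gamma_{n,k}$.*

*(a) For fixed $k$, its power converges to $\beta_\alpha\big(2k^2,2k^2(1+\chi^2)\big)<1$ if $\chi^2<\infty$, and to 1 if $\chi^2=\infty$.*

*(b) Let $1\le k=k_n\le n/(40\gamma)$ for all large $n$. The test is consistent against every dependent distribution on $\mathbb R^p\times\mathbb R^q$ if and only if $k_n\to\infty$ and $k_n/n\to0$.*

The two conditions in (b) are needed for different reasons. For bounded $k$, the noise in the count never becomes negligible. For $k$ proportional to $n$, the negative association observed by Sarkar, Ghosh and Goswami can prevail, and the power can tend to zero. Nearest neighbors obey a similar law.

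**Theorem 3.** *Let $(X,Y)$ have any distribution on $\mathbb R^p\times\mathbb R^q$.*

*(a) For fixed $k$, the test based on the number of edges common to the two undirected $k$-nearest neighbor graphs is consistent if and only if $\chi^2=\infty$.*

*(b) Let $k\to\infty$ and $k/n\to0$. Then $\widetilde N_{n,k}/k^2\to1+\chi^2$ in probability, and the test based on $\widetilde N_{n,k}$ is consistent whenever $X$ and $Y$ are dependent. If $\chi^2<\infty$, the same statements hold for $N_{n,k}$, and $(n/k)T_{n,k}\to\chi^2$ in probability.*

## 4 Tests based on arbitrary graphs

In this section, $X$ and $Y$ take values in any complete separable metric spaces, and we assume $\chi^2<\infty$. The observations may carry tie-breaking marks, which do not change $f$.

Let $\sigma$ be a uniform random permutation independent of the data, and define $Y'_{\sigma(i)}=Y_i$. Let $\mathcal S$ be the $\sigma$-field generated by $X_1,\ldots,X_n,Y'_1,\ldots,Y'_n$ and their marks. Given $\mathcal S$, both samples are known, but their pairing $\sigma$ is not. Put
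$$M_{ij}=f(X_i,Y'_j)/n.$$

**Theorem 4.** *Let $\chi^2<\infty$. For each fixed $r$, there are $\mathcal S$-measurable variables $\varepsilon_n\to0$ in probability such that*
$$\Big|\Pr\{\sigma(i_1)=j_1,\ldots,\sigma(i_r)=j_r\mid\mathcal S\}-\prod_{s=1}^rM_{i_sj_s}\Big|\le\varepsilon_n\prod_{s=1}^rM_{i_sj_s}$$
*simultaneously for all distinct $i_1,\ldots,i_r$ and all distinct $j_1,\ldots,j_r$.*

Let $A$ and $B$ be $\mathcal S$-measurable $n\times n$ zero-one matrices with zero diagonals, whose row and column sums are at most a non-random number $d=d_n$. Define
$$\Gamma(A,B)=\frac12\sum_{i,i'}A_{ii'}B_{\sigma(i)\sigma(i')},\qquad \Lambda=\frac12\sum_{i,i',j,j'}A_{ii'}B_{jj'}M_{ij}M_{i'j'}. \tag{2}$$
Suppose that a graph is built on each sample by a rule that ignores the order of the observations. Its number of common edges with the other graph is then $\Gamma(A,B)$, where $A$ and $B$ are the adjacency matrices obtained from the $X_i$'s and the $Y'_j$'s.

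Given a sequence $k=k_n$, we call $A$ *local with weight $a$* if
$$\frac1{nk}\sum_{i,i'}A_{ii'}\phi(X_i)\psi(X_{i'})\to a\int\phi\psi\,d\mu\quad\text{in probability}$$
for all bounded Lipschitz functions $\phi,\psi$. Locality of $B$ is defined in the same way, using the $Y'_j$'s and $\nu$.

**Theorem 5.** *Let $\chi^2<\infty$, and let $A,B$ be as above.*

*(a) If $d$ is bounded and $A,B$ are symmetric, the total variation distance between the conditional law of $\Gamma(A,B)$ given $\mathcal S$ and the Poisson law with mean $\Lambda$ tends to 0 in probability.*

*(b) If $d\to\infty$, then $\Gamma(A,B)=\Lambda+o_P(d^2)$.*

*(c) We have $\Lambda\le\frac12d^2\{1+\chi^2+o_P(1)\}$. If $d=O(k)$ and $A,B$ are local with weights $a,b$, then $\Lambda/k^2\to\frac12ab(1+\chi^2)$ in probability.*

It follows that the inconsistency in Theorem 2(a) cannot be removed by choosing other graphs of bounded degree.

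**Corollary 1.** *Let $\chi^2<\infty$ and let $d$ be fixed. For any $\mathcal S$-measurable undirected graphs with degrees at most $d$, the upper limit of the power of the test (1) based on $\Gamma(A,B)$ is at most*
$$1-(1-\alpha)\exp\{-d^2(1+\chi^2)/2\}.$$
*If both graphs are $d$-regular, it is at most $\beta_\alpha\big(d^2/2,\ d^2(1+\chi^2)/2\big)$.*

In finite dimensions, the $k$-MST has average degree close to $2k$, and by Theorem 2(a) it attains the last bound with $d=2k$.

## 5 Examples

We apply Theorem 2(a) with $\alpha=0.05$. The numerical values are rounded.

For a nonsingular normal distribution with canonical correlations $\rho_s$, we have $1+\chi^2=\prod_s(1-\rho_s^2)^{-1}$. For a bivariate normal distribution with correlation $1/\sqrt2$, the test with $k=1$ therefore has limiting power 0.36.

Sarkar, Ghosh and Goswami considered the family $\pi F_1+(1-\pi)F_2$ of normal scale mixtures. In this family, the overall association between distances changes from negative at $\pi=0$ to positive at $\pi=1$. Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density and let $h=(\varphi_1-\varphi_3)/(\varphi_1+\varphi_3)$. Then $f(x,y)=1+(2\pi-1)h(x)h(y)$, and
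$$\chi^2=(2\pi-1)^2\Big(\int h^2d\mu\Big)^2\approx0.095\,(2\pi-1)^2.$$
Among short distances, the association is thus positive and equally strong at the two ends of the family. The limiting power there is only 0.07 for $k=1$ and 0.17 for $k=5$, in line with the poor performance that they reported.

In their model $Y=X\epsilon$, with independent $X\sim\mathcal U(-1,1)$ and $\epsilon\sim\mathcal N(0,1)$, a change of variables gives
$$1+\chi^2=\int\frac{\int_{|y|}^\infty\varphi_1^2(s)\,ds}{|y|\int_{|y|}^\infty s^{-1}\varphi_1(s)\,ds}\,dy.$$
The integrand is of order $1/\{|y|\log(1/|y|)\}$ near zero. Hence $\chi^2=\infty$, and the test is consistent even with $k=1$.

## 6 Concluding remarks

We have shown that every dependence between two finite dimensional random vectors produces a positive association between their short inter-point distances. A one-sided test based on a signed statistic is therefore enough for universal consistency. The same statistic consistently estimates the mean square contingency, whether it is finite or not.

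Our results concern fixed alternatives and give no rates, so they do not identify the best $k$ for a given sample size. Theorems 4 and 5 apply to functional data. Theorems 1–3 use finite dimensionality, both to bound the degrees of the graphs and to treat the case $\chi^2=\infty$.

## Appendix. Proofs and mathematical details

We begin with a form of Stone's (1977) cone argument. Fix a marked point $\bar z=(z,u)$. Classify the marked points with $x\ne z$ by the piece of the unit sphere that contains $(x-z)/\|x-z\|$. Classify the other points with $x=z$ by whether their mark is above or below $u$. This gives $\gamma$ classes, which we call the *cones* at $\bar z$. For $\bar x,\bar x'$ in the same cone,
$$D(\bar x,\bar x')<\max\{D(\bar z,\bar x),D(\bar z,\bar x')\}. \tag{3}$$
Indeed, if $0<s\le t$ and $v,v'$ lie in one piece of the sphere, then $\|sv-tv'\|\le s\|v-v'\|+t-s<t$. The case $x=x'=z$ is immediate.

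The $k$-MST can be built by running Kruskal's algorithm for all the forests together. Process the pairs in increasing order. Place each pair in the first of $\mathcal F_1,\ldots,\mathcal F_k$ in which its endpoints are not yet connected, and discard it if there is none. Once a pair is placed in $\mathcal F_j$, its endpoints are connected in each of $\mathcal F_1,\ldots,\mathcal F_j$. The endpoints of a discarded pair are connected in all $k$ forests.

**Lemma 1.** *All degrees of the $k$-MST are smaller than $10\gamma k$. If $S$ is a set of at least $20\gamma k$ observations, then $S$ lies in one component of each forest as soon as all pairs within $S$ have been processed.*

**Proof:** Suppose that $\bar z$ has $2m$ neighbors $\bar x_1,\ldots,\bar x_{2m}$ in one cone, listed in increasing order of $D(\bar z,\cdot)$. Let $j(s)$ be the index of the forest containing $\{\bar z,\bar x_s\}$. Call an index $s>m$ *light* if $\bar x_s$ is adjacent to fewer than $m/2$ of $\bar x_1,\ldots,\bar x_m$. A union of $k$ forests has fewer than $2mk$ edges among $2m$ vertices. So fewer than $4k$ of the indices $s>m$ fail to be light.

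Let $s<t$ be light. There is an $l\le m$ such that both $\{\bar x_l,\bar x_s\}$ and $\{\bar x_l,\bar x_t\}$ are discarded. By (3), these pairs are processed before $\{\bar z,\bar x_t\}$. When $\{\bar z,\bar x_t\}$ is reached, $\bar x_s$ and $\bar x_t$ are therefore connected in every forest, while $\bar z$ and $\bar x_s$ are connected in $\mathcal F_1,\ldots,\mathcal F_{j(s)}$. Hence $j(t)>j(s)$. So there are at most $k$ light indices, and $m<5k$. Each cone thus contains fewer than $10k$ neighbors, which proves the first statement.

The discarded pairs within $S$ form a graph with minimum degree at least $|S|-10\gamma k\ge|S|/2$. Such a graph is connected, which proves the second statement. □

**Lemma 2.** *Let $k/n\to0$. The adjacency matrix of the $k$-MST is local with weight 2. The matrix $(a_{ij})$ and its transpose have row sums at most $\gamma k$ and are local with weight 1.*

**Proof:** Fix $\delta>0$. Choose disjoint Borel sets $S_1,\ldots,S_R$ of diameter at most $\delta$ and total $\mu$-measure at least $1-\delta$. Let $n_0\le\{\delta+o_P(1)\}n$ be the number of observations outside them.

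By Lemma 1, after all pairs of length at most $\delta$ have been processed, each forest has at most $20\gamma kR+n_0$ components. So it has at most this many edges longer than $\delta$. For large $n$, each forest is a spanning tree. Root it, and assign to every other vertex the edge to its parent. This shows that the sum of $\phi(X_i)\psi(X_{i'})$ over ordered adjacent pairs of the tree equals
$$2\sum_i\phi(X_i)\psi(X_i)+O(n\delta+kR+n_0),$$
with a constant depending only on $\phi$, $\psi$ and $\gamma$. Sum over the $k$ trees, divide by $nk$, and let $n\to\infty$ and then $\delta\to0$. This proves the first statement.

At most $kR+n_0$ observations have one of their $k$ nearest neighbors at a distance above $\delta$. The same argument therefore gives locality with weight 1 for $(a_{ij})$, and hence for its transpose. Finally, among any $k+1$ observations in one cone at $\bar X_j$, the farthest is closer to the other $k$ than to $\bar X_j$, by (3). Hence $\sum_i a_{ij}\le\gamma k$. □

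The matrices in the next lemma are non-random, and $\|M\|$ denotes the Frobenius norm.

**Lemma 3.** *For each $n$, let $M$ be a non-negative $n\times n$ matrix, and let $\eta$ be the largest Euclidean norm of its rows and columns. Suppose that $\|M\|=O(1)$ and $\eta\to0$. Let $\sigma$ be a random permutation such that, for each fixed $r$,*
$$\Pr\{\sigma(i_s)=j_s,\ s\le r\}=\{1+o(1)\}\prod_{s\le r}M_{i_sj_s}$$
*uniformly over distinct $i_s$ and distinct $j_s$. Let $A,B$ be zero-one matrices with zero diagonals and with row and column sums at most $d$. Define $\Gamma$ and $\Lambda$ by (2). Then $\Lambda\le d^2\|M\|^2/2$, and the following hold.*

*(a) If $d$ is bounded and $A,B$ are symmetric, the total variation distance between the law of $\Gamma$ and the Poisson law with mean $\Lambda$ tends to 0.*

*(b) If $d\to\infty$, then $\mathrm E(\Gamma-\Lambda)^2=o(d^4)$.*

**Proof:** For cells $u=(i,j)$ and $v=(i',j')$, put
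$$I_u=\mathbb I\{\sigma(i)=j\},\qquad C_{uv}=\tfrac12(A_{ii'}B_{jj'}+A_{i'i}B_{j'j}).$$
The matrix $C$ is symmetric with entries in $[0,1]$, and $C_{uv}=0$ if $u$ and $v$ share a row or a column. Its row sums, and hence its operator norm, are at most $d^2$. Regarding $M$ as a vector indexed by cells, we have
$$\Gamma=\sum_{\{u,v\}}C_{uv}I_uI_v,\qquad \Lambda=\tfrac12\langle M,CM\rangle\le\tfrac12d^2\|M\|^2.$$
For any fixed number of distinct cells, $\mathrm E\prod I_u$ is zero if two of them share a row or a column. Otherwise, it equals $\{1+o(1)\}\prod M_u$.

(a) Here $C$ is the adjacency matrix of a graph of bounded degree on the cells. Give the edge $\{u,v\}$ the weight $M_uM_v$, so that the total weight is $\Lambda=O(1)$. The $r$-th factorial moment of $\Gamma$ is the sum, over ordered $r$-tuples of distinct edges, of the probability that $I_u=1$ at all their endpoints.

Call a tuple *separated* if its $2r$ endpoints lie in distinct rows and distinct columns. The edges meeting row $i$ have total weight
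$$\sum_{i'}A_{ii'}\sum_{j,j'}M_{ij}B_{jj'}M_{i'j'}\le d^2\eta^2,$$
and the same bound holds for columns. The products of weights over all non-separated tuples, with repetitions allowed, therefore add up to at most $4\binom r2d^2\eta^2\Lambda^{r-1}=o(1)$. So the separated tuples contribute $\Lambda^r+o(1)$ to the factorial moment.

Any other tuple of distinct edges with positive probability contains two edges sharing a cell. Its endpoints split into connected sets of size at least 2, one of which has size at least 3. Each such family of sets arises from $O(1)$ tuples. Every cell lies in $O(1)$ connected sets of a given size $s\ge2$, so the inequality of arithmetic and geometric means gives
$$\sum_{\substack{V\text{ connected}\\|V|=s}}\ \prod_{u\in V}M_u=O\Big(\sum_uM_u^s\Big)=O(\eta^{s-2}).$$
These tuples therefore contribute $o(1)$, and the $r$-th factorial moment is $\Lambda^r+o(1)$. Along any subsequence on which $\Lambda$ converges, the method of moments gives a Poisson limit. For integer valued variables, this convergence holds in total variation, and (a) follows.

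(b) We have $\mathrm E\Gamma=\{1+o(1)\}\Lambda$. Two pairs of cells are disjoint, share one cell, or coincide. Separating these cases, we get
$$\mathrm E\Gamma^2\le\{1+o(1)\}\Big\{\Lambda^2+\sum_uM_u(CM)_u^2+\Lambda\Big\}.$$
The middle term is at most $\eta d^4\|M\|^2$. Hence $\mathrm E(\Gamma-\Lambda)^2\le o(d^4)+O(d^2)$. □

Lemma 3 applies in particular to a uniform permutation, with $M_{ij}\equiv1/n$. It therefore also describes the permutation distribution, with $\Lambda$ replaced by
$$\Lambda^*=\frac1{2n^2}\Big(\sum_{i,i'}A_{ii'}\Big)\Big(\sum_{j,j'}B_{jj'}\Big). \tag{4}$$

**Lemma 4.** *Let $G_{n,k}$ be the number of edges common to the two undirected $k$-nearest neighbor graphs. Then $\Gamma_{n,k}\ge G_{n,k}$. If $\chi^2=\infty$, $k\ge1$ and $k/n\to0$, then $G_{n,k}/k^2\to\infty$ in probability.*

**Proof:** Consider the pair formed by a point and one of its $k$ nearest neighbors. Fewer than $k$ pairs containing that point are processed earlier, so the point is still isolated in some forest. The pair is therefore not discarded, which proves the first statement.

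For the second, we construct small cells such that two observations in one cell are likely to be neighbors in both samples. We then show that many pairs of observations share a cell.

*Step 1: the cells.* Fix $\delta\in(0,1)$ and let $m=\lceil4n/(\delta k)\rceil$, so that $m\to\infty$. Draw $m$ auxiliary points, called centers, from the law of $\bar X$, and $m$ centers from the law of $\bar Y$, all independently. Let $\xi(\bar x)$ be the center nearest to $\bar x$. Label $\bar x$ by this center and by the cone at $\xi(\bar x)$ that contains $\bar x$. Call $\bar x$ *good* if, for the given centers,
$$\Pr\{D(\bar x,\bar X)<D(\bar x,\xi(\bar x))\}\le\delta k/n.$$
By exchangeability, the left side has mean $1/(m+1)$ over the centers. So each fixed $\bar x$ is good with probability at least $3/4$. Make the same definitions for $\bar y$. A *cell* is the set of all $(\bar x,\bar y)$ with both components good and with a given pair of labels. Let $p_c$ be the probability of the cell $c$ under the law of $(\bar X,\bar Y)$.

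*Step 2: the collision probability.* Let $\{S_s\}$ and $\{T_t\}$ be finite partitions of $\mathbb R^p$ and $\mathbb R^q$ whose boundaries are null for $\mu$ and $\nu$. Let $\mathcal C_{st}$ consist of the cells, possibly empty, whose centers are located in $S_s$ and $T_t$. Then
$$\mathrm E|\mathcal C_{st}|=\gamma^2m^2\mu(S_s)\nu(T_t).$$
For almost every marked pair located in $S_s\times T_t$, the nearest centers lie in $S_s$ and $T_t$ with probability tending to 1. Both components are good with probability at least $1/2$. By Fatou's lemma,
$$\liminf\ \mathrm E\sum_{c\in\mathcal C_{st}}p_c\ge\theta(S_s\times T_t)/2.$$
The Cauchy–Schwarz inequality gives $(\mathrm E\sum_{\mathcal C_{st}}p_c)^2\le\mathrm E|\mathcal C_{st}|\ \mathrm E\sum_{\mathcal C_{st}}p_c^2$. Hence, with $0/0=0$,
$$\liminf\ m^2\,\mathrm E\sum_cp_c^2\ge\frac1{4\gamma^2}\sum_{s,t}\frac{\theta(S_s\times T_t)^2}{\mu(S_s)\nu(T_t)}. \tag{5}$$

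Take nested grids with null boundaries that generate the Borel sets. The ratios $\theta(S_s\times T_t)/\{\mu(S_s)\nu(T_t)\}$ form a martingale under $\mu\otimes\nu$, and the sum on the right of (5) is its second moment. If these sums were bounded, the martingale would converge in $L^2$ to a density of $\theta$, contrary to $\chi^2=\infty$. So $m^2\mathrm E\sum_cp_c^2\to\infty$. For each $n$, we can therefore fix non-random centers such that
$$w=\binom n2\sum_cp_c^2\quad\text{satisfies}\quad w/k^2\to\infty.$$

*Step 3: counting edges.* Let $H$ be the number of pairs of observations that share a cell. Then $\mathrm EH=w$, and
$$\operatorname{var}(H)\le w+n^3\sum_cp_c^3\le w+(4w)^{3/2}.$$
So $H/w\to1$ in probability.

Condition on observations $i$ and $j$, and suppose that they share a cell. Say $\bar X_i$ is the farther of $\bar X_i,\bar X_j$ from their common center $\xi$. By (3), $D(\bar X_i,\bar X_j)<D(\bar X_i,\xi)$. Since $\bar X_i$ is good, the expected number of other observations that are closer to $\bar X_i$ than $\bar X_j$ is at most $\delta k$. By Markov's inequality, $a_{ij}=0$ with probability at most $\delta$. The same argument applies to the second sample.

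The expected number of pairs counted in $H$ but not in $G_{n,k}$ is thus at most $2\delta w$. This number exceeds $w/4$ with probability at most $8\delta$, so
$$\Pr(G_{n,k}\ge w/2)\ge1-8\delta-o(1).$$
As $\delta$ is arbitrary, the lemma follows. □

**Proof of Theorem 4:** We regard the marks as part of the observations. The function $h=f-1$ integrates to zero in each variable. It is the kernel of a Hilbert–Schmidt operator, whose singular values satisfy $1\ge\lambda_1\ge\lambda_2\ge\cdots$ and $\sum_s\lambda_s^2=\chi^2$. In Steps 1–3, we assume that $\lambda_1<1$.

*Step 1: reduction to permanents.* Let $Q=\mu^n\otimes\nu^n$, and let $F$ be the matrix with entries $f(X_i,Y'_j)$. The unpaired samples have density $L=\operatorname{per}(F)/n!$ with respect to $Q$. Also, $\Pr(\sigma=\tau\mid\mathcal S)=\prod_iF_{i\tau(i)}/\operatorname{per}(F)$.

For sets $I,J$ of size $r$, delete the rows $I$ and the columns $J$ from $F$. Let $L^{I,J}$ be the permanent of the remaining matrix divided by $(n-r)!$. With $I=\{i_1,\ldots,i_r\}$ and $J=\{j_1,\ldots,j_r\}$, we have
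$$\Pr\{\sigma(i_s)=j_s,\ s\le r\mid\mathcal S\}=\frac{n^r(n-r)!}{n!}\ \frac{L^{I,J}}{L}\ \prod_sM_{i_sj_s}.$$
Put $\Delta_n=\max_{I,J}|L^{I,J}-L|$. Since $\mathrm E(\Delta_n/L)\le\mathrm E_Q\Delta_n$, it is enough to prove that $\mathrm E_Q\Delta_n\to0$.

*Step 2: orthogonal expansion.* For index sets $S,T$ of the same size $t$, let
$$K(S,T)=\frac1{t!}\operatorname{per}\big(h(X_i,Y'_j)\big)_{i\in S,\,j\in T},\qquad K(\emptyset,\emptyset)=1.$$
This function integrates to zero in each of its $2t$ variables. So the $K(S,T)$ are orthogonal under $Q$. It is also the kernel of the $t$-th symmetric tensor power of the operator $h$. Therefore
$$c_t:=\mathrm E_QK(S,T)^2=\sum_{s_1\le\cdots\le s_t}\lambda_{s_1}^2\cdots\lambda_{s_t}^2,\qquad\sum_{t\ge0}c_tz^t=\prod_s(1-z\lambda_s^2)^{-1}.$$
The product is finite for some $z>1$, so $c_t$ decays geometrically.

For index sets $I',J'$, define
$$V_t(I',J')=\binom nt^{-1}\sum_{\substack{S\supseteq I',\ T\supseteq J'\\|S|=|T|=t}}K(S,T).$$
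Expand the permanents of $1+h$. Using inclusion–exclusion for the conditions $S\cap I=\emptyset$ and $T\cap J=\emptyset$, we get
$$L=\sum_{t=0}^nV_t(\emptyset,\emptyset),\qquad L^{I,J}=\sum_{t=0}^{n-r}\kappa_{n,t}\sum_{I'\subseteq I,\ J'\subseteq J}(-1)^{|I'|+|J'|}V_t(I',J'), \tag{6}$$
where
$$\kappa_{n,t}=\binom nt\Big/\binom{n-r}t=\prod_{s=0}^{r-1}\Big(1+\frac t{n-t-s}\Big).$$
Note that $1\le\kappa_{n,t}\le(1+t)^r$, and that $\kappa_{n,t}\to1$ for fixed $t$.

*Step 3: a maximal inequality.* Let $R_{t,a,b}$ be the maximum of $|V_t(I',J')|$ over $|I'|=a$ and $|J'|=b$. By orthogonality,
$$\mathrm E_QR_{t,a,b}^2\le\sum_{|I'|=a,\ |J'|=b}\mathrm E_QV_t(I',J')^2=\binom ta\binom tb\,c_t. \tag{7}$$
We claim that, for fixed $t$ and $(a,b)\ne(0,0)$,
$$\mathrm E_QR_{t,a,b}\to0. \tag{8}$$

We may assume $a,b\le t$, since otherwise $R_{t,a,b}=0$. Truncate the kernel $K$, and then center it in each variable. The result is a bounded kernel with the same symmetries, which integrates to zero in each variable and can be made arbitrarily close to $K$ in $L^2$. Inequality (7) applies to the difference of the two kernels, with $c_t$ replaced by its squared norm. So it suffices to prove (8) for a bounded kernel.

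In that case, expand $\mathrm E_QV_t(I',J')^4$. A term vanishes unless each of its variables outside $I'$ and $J'$ occurs in at least two of the four factors. This leaves $O(n^{2(2t-a-b)})$ bounded terms, each divided by $\binom nt^4$. Summing over $I'$ and $J'$ gives $\mathrm E_QR_{t,a,b}^4=O(n^{-a-b})$, which proves (8).

By (6) and (7),
$$\mathrm E_Q\Delta_n\le\sum_{t=0}^{n-r}\Big\{(\kappa_{n,t}-1)\sqrt{c_t}+\kappa_{n,t}\sum_{\substack{0\le a,b\le r\\(a,b)\ne(0,0)}}\binom ra\binom rb\mathrm E_QR_{t,a,b}\Big\}+\sum_{t>n-r}\sqrt{c_t}.$$
The expression in braces tends to zero for each $t$, by (8). By (7), it is at most $4^r(1+t)^{2r}\sqrt{c_t}$, which is summable. Dominated convergence now gives $\mathrm E_Q\Delta_n\to0$.

*Step 4: the case $\lambda_1=1$.* The leading singular functions are then non-constant and satisfy $\phi(X)=\psi(Y)$ almost surely. Thresholding them splits $\theta$ into two blocks $S_l\times T_l$, where $\{S_l\}$ and $\{T_l\}$ partition the two spaces and
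$$w_l:=\theta(S_l\times T_l)=\mu(S_l)=\nu(T_l)>0.$$
The function $f$ vanishes outside the blocks. The conditional law $\theta_l$ on block $l$ has density $w_lf$ with respect to the product of its marginals. Consequently,
$$1+\chi^2=\sum_l\{1+\chi^2(\theta_l)\}.$$
Continue to split any block whose leading singular value is 1. The last identity persists, so the number of blocks never exceeds $1+\chi^2$, and the process stops.

Condition on the blocks to which the $X_i$'s and the $Y'_j$'s belong. The blocks then form independent broken samples from the laws $\theta_l$, of sizes $n_l=nw_l\{1+o_P(1)\}$. Steps 1–3 apply within each block, with matrix entries $w_lF_{ij}/n_l=(nw_l/n_l)M_{ij}$. Multiplying over the blocks gives the assertion when every pair $(X_{i_s},Y'_{j_s})$ lies within a block. In all other cases, both sides of the asserted inequality vanish. □

**Proof of Theorem 5:** For $g\in L^2(\mu\otimes\nu)$, let $M_g$ be the matrix with entries $g(X_i,Y'_j)/n$. We first show that
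$$\|M_g\|^2=\frac1{n^2}\sum_{i,j}g(X_i,Y_j)^2\to\int g^2\,d(\mu\otimes\nu)\quad\text{in probability}. \tag{9}$$
The terms with $i\ne j$ give this limit by the law of large numbers for $U$-statistics. Since $\mathrm E|g(X,Y)|\le\|f\|_2\|g\|_2<\infty$, the remaining terms contribute at most
$$\frac{\max_i|g(X_i,Y_i)|}n\cdot\frac1n\sum_i|g(X_i,Y_i)|=o_P(1).$$

In particular, $\|M\|^2\to1+\chi^2$ in probability. For every $R>0$, the quantity $\eta$ of Lemma 3 satisfies $\eta^2\le R^2/n+\|M_{f\mathbb I(f>R)}\|^2$. Hence $\eta\to0$ in probability. By Theorem 4 and a diagonal argument over $r$, every subsequence has a further subsequence along which the conditional law of $\sigma$ satisfies the hypotheses of Lemma 3 almost surely. This proves (a), (b) and the bound in (c).

For the limit in (c), let $\Lambda_g$ be defined by (2) with $M_g$ in place of $M$. If $g(x,y)=\sum_s\phi_s(x)\psi_s(y)$ is a finite sum with bounded Lipschitz factors, locality gives
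$$\frac{\Lambda_g}{k^2}\to\frac{ab}2\sum_{s,t}\int\phi_s\phi_t\,d\mu\int\psi_s\psi_t\,d\nu=\frac{ab}2\|g\|_2^2$$
in probability. Such functions are dense in $L^2(\mu\otimes\nu)$. The bound on the operator norm of $C$ in the proof of Lemma 3 gives
$$|\Lambda-\Lambda_g|\le\tfrac12d^2\|M_{f-g}\|(\|M\|+\|M_g\|).$$
Use (9) and $d=O(k)$, and let $g\to f$ in $L^2$. □

**Proof of Corollary 1:** By Theorem 5(a) and (c),
$$\liminf\Pr\{\Gamma(A,B)=0\}\ge\exp\{-d^2(1+\chi^2)/2\}.$$
On this event, the left side of (1) is at least $W$. So the test rejects there with probability at most $\alpha$, which gives the first bound.

For $d$-regular graphs, (4) gives $\Lambda^*=d^2/2$. By Lemma 3(a), the permutation law converges to the Poisson law with this mean. For each integer $s\ge0$, the probability of rejection when $\Gamma(A,B)=s$ therefore converges to that of the Poisson test. The second bound follows from Theorem 5(a) and (c), since $\beta_\alpha$ is continuous and increasing in its second argument. □

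**Proof of Theorem 1:** If $\chi^2=\infty$, both parts follow from Lemma 4. If $\chi^2<\infty$, Lemmas 1 and 2 allow us to apply Theorem 5 with $d=10\gamma k$ and $a=b=2$. Then $\Lambda/k^2\to2(1+\chi^2)$ in probability, and both parts follow. □

**Proof of Theorem 2:** The permutation mean of $\Gamma_{n,k}$ is at most $2k^2$. If $\chi^2=\infty$ and $k/n\to0$, Markov's inequality and Lemma 4 give
$$\Pr{}^*(\Gamma^*\ge\Gamma_{n,k})\le2k^2/\Gamma_{n,k}\to0$$
in probability. So the test is consistent.

Now let $\chi^2<\infty$. For large $n$, Lemma 1 and (4) give $\Lambda^*=2k^2(1-1/n)^2$. For fixed $k$, the permutation law converges to the Poisson law with mean $2k^2$. Part (a) then follows from Theorem 1(a), as in the proof of Corollary 1.

If $k\to\infty$ and $k/n\to0$, Lemma 3(b) shows that the permutation law of $\Gamma^*/(2k^2)$ concentrates at 1. Meanwhile, $\Gamma_{n,k}/(2k^2)\to1+\chi^2$, which exceeds 1 under dependence. This proves sufficiency in (b).

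For necessity, first suppose that $k_n\not\to\infty$. Then $k_n$ is constant along a subsequence, and (a) gives inconsistency whenever $0<\chi^2<\infty$.

Next, suppose that $k_n/n\to c>0$ along a subsequence, and put $\epsilon=c/2$. In each space, take two unit balls whose centers are at distance 5. Let each marginal be the mixture of the uniform laws on these balls, with weights $1-\epsilon$ and $\epsilon$. Let $h_X$ and $h_Y$ be the indicators of the second balls minus $\epsilon$, and take
$$f(x,y)=1-t\,h_X(x)h_Y(y),\qquad t=c^4/16.$$
This defines a dependent distribution with $\chi^2<\infty$.

Let $s=n\{\epsilon+o_P(1)\}$ be the number of $X_i$'s in the second ball. With probability tending to 1, the first ball contains at least $n/2\ge20\gamma k$ observations. By Lemma 1, these are connected in every forest before any pair joining the two balls is processed. Each forest therefore has at most $s$ edges between the balls. So the degrees in the second ball add up to at most $s^2+ks$.

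Writing $h_X$ also for the vector of its sample values, we obtain
$$h_X^\top A\mathbf 1\le s^2+ks-2\epsilon k(n-1)=n^2\{-c^2/4+o_P(1)\}.$$
The same bound holds for $h_Y^\top B\mathbf 1$. Since $|h_X|,|h_Y|\le1$,
$$\begin{aligned}\Lambda-\Lambda^*&=-\frac t{n^2}(h_X^\top A\mathbf 1)(h_Y^\top B\mathbf 1)+\frac{t^2}{2n^2}(h_X^\top Ah_X)(h_Y^\top Bh_Y)\\&\le n^2\{-t^2/2+o_P(1)\}.\end{aligned}$$
By Theorem 5(b) and Lemma 3(b), $\Gamma_{n,k}=\Lambda+o_P(n^2)$ and $\Gamma^*=\Lambda^*+o_P(n^2)$. Hence the power tends to zero along this subsequence. □

**Proof of Theorem 3:** The permutation means of $G_{n,k}$ and $\widetilde N_{n,k}$ are at most $4k^2$, and $\widetilde N_{n,k}\ge G_{n,k}/2$. If $\chi^2=\infty$, all the assertions follow from Lemma 4 and Markov's inequality.

Let $\chi^2<\infty$. The undirected nearest neighbor graphs have degrees at most $(\gamma+1)k$, so (a) follows from Corollary 1. For (b), let $A$ and $B$ be the directed nearest neighbor matrices of the $X_i$'s and the $Y'_j$'s. Then
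$$N_{n,k}=2\Gamma(A,B),\qquad\widetilde N_{n,k}=\Gamma(A,B)+\Gamma(A,B^\top).$$
By Lemma 2 and Theorem 5(b) and (c), both statistics divided by $k^2$ converge to $1+\chi^2$ in probability. By (4) and Lemma 3(b), their permuted versions divided by $k^2$ converge to 1. This gives consistency under dependence. The limit of $(n/k)T_{n,k}$ follows from the definition of $T_{n,k}$. □

## References

Azadkia, M. and Chatterjee, S. (2021) A simple measure of conditional dependence. *Ann. Statist.*, **49**, 3070–3102.

Bai, Z. and Hsing, T. (2005) The broken sample problem. *Probab. Theory Related Fields*, **131**, 528–552.

Chen, Y. and Dubey, P. (2024) DiPMInd: Distance profile based mutual independence testing for random objects. arXiv:2412.06766.

Deb, N., Ghosal, P. and Sen, B. (2020) Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

DeGroot, M. H., Feder, P. I. and Goel, P. K. (1971) Matchmaking. *Ann. Math. Statist.*, **42**, 578–593.

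Friedman, J. H. and Rafsky, L. C. (1983) Graph-theoretic measures of multivariate association and prediction. *Ann. Statist.*, **11**, 377–391.

Harchaoui, Z., Liu, L. and Pal, S. (2024) Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, **30**, 1945–1970.

Heller, R., Heller, Y. and Gorfine, M. (2013) A consistent multivariate test of association based on ranks of distances. *Biometrika*, **100**, 503–510.

Henze, N. and Penrose, M. D. (1999) On the multivariate runs test. *Ann. Statist.*, **27**, 290–298.

Mukherjee, S. (2016) Fixed points and cycle structure of random permutations. *Electron. J. Probab.*, **21**, paper no. 40.

Rényi, A. (1959) On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, **10**, 441–451.

Sarkar, S., Ghosh, A. K. and Goswami, A. A consistent test of independence between two random vectors of arbitrary dimensions. Manuscript, Indian Statistical Institute, Kolkata.

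Stone, C. J. (1977) Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–620.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007) Measuring and testing dependence by correlation of distances. *Ann. Statist.*, **35**, 2769–2794.

Zhou, H. and Müller, H.-G. (2025) Association and independence test for random objects. arXiv:2505.01983.
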